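\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Criterion}[Theorem]{Criterion}
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\T}{\mathcal{T}}

\title{Online phylogenetic Sequential Monte Carlo:\\ a short proof of consistency via Laplace transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When molecular sequences arrive over time, one would like to revise a posterior distribution on evolutionary trees without recomputing it.
Dinh, Darling and Matsen proposed a Sequential Monte Carlo sampler for this task.
Their main theorem says that it is consistent for every integrable test function, with no bound on the importance weights.

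We give a short, self-contained proof of this theorem.
A whole generation of the sampler is treated at once, by expanding one square and applying Jensen's inequality.
Unbounded weights and unbounded test functions need no separate argument.
We also shorten the proof that the effective sample size is at least a fixed fraction of the number of particles, whatever the number of taxa.
The lower bound on the average branch length, which was a hypothesis of that result, turns out to hold automatically.
\end{abstract}

\section{Background and main results}

Bayesian phylogenetics describes what is known about the ancestry of a set of sequences by a probability distribution on trees.
This distribution is expensive to compute, and during an outbreak it goes out of date as soon as another genome is sequenced.
The Online Phylogenetic Sequential Monte Carlo (OPSMC) sampler of \citet{DDM}, a paper we call DDM below, keeps a population of weighted trees and grafts each new sequence onto them.
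The main theorem of DDM (their Theorem~4.2) states that weighted averages over the population converge to posterior expectations as the population grows.
From it they derive lower bounds on the effective sample size (ESS) that do not deteriorate as taxa are added (their Theorems~6.1--6.3).

For bounded weights and bounded test functions, consistency of Sequential Monte Carlo (SMC) follows from a short induction on mean square errors \citep{CD}.
The theorem of DDM allows both to be unbounded, so variances may be infinite.
DDM use a five-part lemma that follows the particles through each stage of an update.
General laws of large numbers under first moment conditions are also known.
\citet{DM} treat selection and mutation separately, using limit theorems for triangular arrays and keeping track of a class of admissible test functions; see also \citet[Lemma~2]{CL}.
The standard way of handling infinite variance, used recently by \citet[Proposition~2]{YP}, is truncation.
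One splits each summand, estimates the conditional variance of the bounded part, estimates the conditional contribution of the tail, and combines these random bounds.

We measure the error of a nonnegative average $A$ through the bounded variable $\ee^{-A/2}$.
Its mean square error has just two nonconstant terms.
One factorizes by independence, and Jensen's inequality bounds the other in the required direction.
There is no tail term to estimate.
The calculation is valid for all functions with values in $[0,\infty]$, so the induction has no integrability conditions to carry along.
The complete proof is in Section~\ref{sec:cons}.
Sections~\ref{sec:lik} and~\ref{sec:ess}, which are not needed for consistency, prove the ESS bounds for both proposal classes of DDM together, and without their assumption on average branch lengths.

The ingredients have well-known sources.
Regarding a generation as one conditionally independent sample is standard \citep{DelMoral}.
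Laplace transforms give a classical proof of the weak law for nonnegative i.i.d.\ variables \citep[Chapter~XIII]{Feller}, and conditional characteristic functions are used for central limit theorems in SMC \citep{Chopin,Kunsch}.
The weight identity \eqref{eq:weight} and the likelihood comparison in Lemma~\ref{lem:lik} are due to DDM, and we reprove both.
What we add is the argument for Lemma~\ref{lem:sample}, the branch length bound of Lemma~\ref{lem:length}, and the common treatment of the two proposal classes.

\section{Mathematical setting}

\subsection{Background and notation}

Trees are unrooted and binary, with leaves labeled by taxa $X_1,\dots,X_n$, where $n\le N$.
For $n\ge2$ a tree $r$ has $d_n=2n-3$ edges, with lengths $l_e\in[0,b]$ and average length $\zeta(r)=d_n^{-1}\sum_e l_e$.
Let $T(r,e,x,y)$ be the result of joining $X_{n+1}$ to the point $x\in[0,l_e]$ of edge $e$ by a new edge of length $y\in[0,b]$.
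Let $\varrho(t)$ be the result of pruning the last taxon from $t$, so that $\varrho(T(r,e,x,y))=r$.

The state spaces $\T_0$ and $\T_1$ are single points, and $\T_2=[0,b]$.
The later spaces may be any measurable sets of such trees for which $r\in\T_n$ implies $T(r,e,x,y)\in\T_{n+1}$.
The largest choice, the \emph{full} spaces, allows all branch lengths in $[0,b]$.
The smallest choice, the \emph{reachable} spaces, allows the trees that can be built by successive attachments.
The reference measure $\mu_n$ is the uniform distribution on topologies times Lebesgue measure on branch lengths, restricted to $\T_n$.

For $r\in\T_n$, let $\sigma_r$ be the image under $T(r,\cdot)$ of $d_n^{-1}\,de\,dx\,dy$, where $de$ counts edges.
For $n\le1$ put $\sigma_r=\mu_{n+1}$.
Then for $\phi\ge0$,
\begin{equation}
\int_{\T_n}\int\phi(t)\,\sigma_r(dt)\,\mu_n(dr)=\int_{\{t\in\T_{n+1}:\ \varrho(t)\in\T_n\}}\phi(t)\,\mu_{n+1}(dt).
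\label{eq:change}
\end{equation}
Indeed, each topology on $n+1$ taxa arises from exactly one topology on $n$ taxa and one of its $d_n$ edges, and the map $(l_e,x,y)\mapsto(x,l_e-x,y)$ preserves Lebesgue measure.

Each taxon carries a sequence of $S$ sites.
Sites evolve independently along the tree, starting from $X_1$, under an irreducible stationary Markov chain on a finite alphabet with transition matrices $G(l)$.
The likelihood $L_n(r)\le1$ is the probability of the first $n$ sequences on $r$.
Given a proper prior density $\pi_0$, set
\[
\hat\pi_n=L_n\pi_0,\qquad Z_n=\int\hat\pi_n\,d\mu_n\in(0,\infty),\qquad \bar\pi_n=\hat\pi_n/Z_n .
\]
We use the same symbol for a density and its measure.
All functions are measurable, $\nu(\phi)$ means $\int\phi\,d\nu$, and $0\cdot\infty=0$.
A Markov kernel $P$ acts on functions and measures as usual, with $(\nu P)(\phi)=\nu(P\phi)$.

\subsection{Sequential Monte Carlo}

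Generation $n$ consists of $K_n$ weighted trees, with normalized weighted empirical measure $\bar\pi_{n,K_n}$.
Each of the $K_{n+1}$ trees of the next generation is produced independently in three stages.
A tree is selected from $\bar\pi_{n,K_n}$, moved by a Markov kernel $P^n$ on $\T_n$, and extended by a proposal kernel $Q^n$ from $\T_n$ to $\T_{n+1}$.
Thus, given the past, the new trees $t_i$ are i.i.d.\ with law
\begin{equation}
\nu_n=\bar\pi_{n,K_n}P^nQ^n .
\label{eq:nu}
\end{equation}
Writing $Q^n(r,t)$ for the proposal density with respect to $\sigma_r$, we give the tree $t$ the weight
\[
h(t)=\frac{\hat\pi_{n+1}(t)}{\hat\pi_n(\varrho(t))\,Q^n(\varrho(t),t)} .
\]
If $\bar\lambda_{n,K_{n+1}}$ is the unweighted empirical distribution of the $t_i$, then
\begin{equation}
\bar\pi_{n+1,K_{n+1}}(\phi)=\frac{\bar\lambda_{n,K_{n+1}}(h\phi)}{\bar\lambda_{n,K_{n+1}}(h)} .
\label{eq:ratio}
\end{equation}
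We set $h=0$ where its formula is undefined, and use equal weights if all weights vanish.
Trees $r$ with an edge of length zero form a null set, on which $Q^n(r,\cdot)$ may be arbitrary.
They are excluded from pointwise statements below.

\section{The online phylogenetic sampler}

The proposal must be able to reach the trees to which the next posterior gives weight.

\begin{Criterion}
\label{crit:cover}
\textup{(i)} The density $Q^n(r,t)$ is positive at every tree $t$ obtained by attaching $X_{n+1}$ to $r$.
\textup{(ii)} For $\bar\pi_{n+1}$-almost every $t$, we have $\varrho(t)\in\T_n$ and $\hat\pi_n(\varrho(t))>0$.
\end{Criterion}

Part (i) is Criterion~3.1 of DDM.
Part (ii) says that the formula for $h$ makes sense, which DDM assume when they introduce it in their Section~2.2.
It holds on the reachable spaces for any positive prior.
We list it because on the full spaces pruning can create an edge longer than $b$, and consistency can then fail (Appendix~\ref{app:full}).

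The two proposal classes of DDM matter only for the ESS bounds.
For $n\ge2$, both choose an edge $e$ with some probability $q_e$, and then $x$ and $y$ from densities $p_X^e$ on $[0,l_e]$ and $p_Y$ on $[0,b]$.
Hence
\begin{equation}
Q^n(r,T(r,e,x,y))=d_n\,q_e\,p_X^e(x)\,p_Y(y).
\label{eq:Q}
\end{equation}
The constants in the next two assumptions are positive, finite and independent of $n$, $r$ and $e$.

\subsection{Length-based proposals}

\begin{Assumption}
\label{as:length}
The probability $q_e$ is proportional to $l_e$, and
\[
\int_0^{l_e}\frac{dx}{p_X^e(x)}\le C\,l_e^2,\qquad \int_0^b\frac{dy}{p_Y(y)}\le C_Y .
\]
\end{Assumption}

\subsection{Likelihood-based proposals}

Put $\mathcal G_n(r,e)=\int_0^b\int_0^{l_e}\hat\pi_{n+1}(T(r,e,x,y))\,dx\,dy$.

\begin{Assumption}
\label{as:lik}
The probability $q_e$ is proportional to a utility $f_n(r,e)$, and
\[
c_1\mathcal G_n(r,e)\le f_n(r,e)\le c_2\mathcal G_n(r,e),\qquad p_X^e(x)\,p_Y(y)\ge1/a_0 .
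\]
\end{Assumption}

\subsection{Markov transition kernels}

The kernel $P^n$ may consist of any number of Markov chain Monte Carlo (MCMC) steps, including none.

\begin{Criterion}
\label{crit:inv}
For every $n$, we have $\bar\pi_nP^n=\bar\pi_n$.
\end{Criterion}

\section{Consistency of the sampler}
\label{sec:cons}

Limits are taken as all population sizes tend to infinity, at arbitrary relative rates.
For random probability measures $\nu$ and a fixed probability measure $\lambda$, we write $\nu\to\lambda$ if
\[
\nu(g)\to\lambda(g)\quad\text{in probability, for every function $g$ with values in $[0,\infty]$.}
\]
The limit $\lambda(g)=\infty$ is allowed.
This kind of convergence is preserved by sampling.

\begin{Lemma}
\label{lem:sample}
Given $\nu$, let $t_1,\dots,t_K$ be i.i.d.\ with law $\nu$.
If $\nu\to\lambda$ and $K\to\infty$, then $K^{-1}\sum_i\delta_{t_i}\to\lambda$.
\end{Lemma}

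\begin{proof}
Fix $g\ge0$ and put $A=K^{-1}\sum_i g(t_i)$ and $a=\lambda(g)$.
The functions $g_k=k(1-\ee^{-g/k})=\int_0^g\ee^{-s/k}\,ds$ increase to $g$.
For $K\ge k$, independence and Jensen's inequality give, respectively,
\[
\E[\ee^{-A}\mid\nu]=\Bigl(1-\frac{\nu(g_K)}{K}\Bigr)^{K}\le\ee^{-\nu(g_k)}
\qquad\text{and}\qquad
\E[\ee^{-A/2}\mid\nu]\ge\ee^{-\nu(g)/2}.
\]
Expanding the square and using bounded convergence with $k$ fixed, we get
\[
\E\bigl[(\ee^{-A/2}-\ee^{-a/2})^2\bigr]
\le\E\bigl[\ee^{-\nu(g_k)}-2\,\ee^{-a/2}\ee^{-\nu(g)/2}+\ee^{-a}\bigr]
\longrightarrow\ee^{-\lambda(g_k)}-\ee^{-a}.
\]
The last expression tends to $0$ as $k\to\infty$, by monotone convergence.
So $\ee^{-A/2}\to\ee^{-a/2}$ in mean square, and therefore $A\to a$ in probability.
\end{proof}

\begin{Theorem}[Consistency]
\label{thm:cons}
Assume Criteria~\ref{crit:cover} and~\ref{crit:inv}.
Let the sampler start at a generation $n_0$ with $\bar\pi_{n_0,K_{n_0}}\to\bar\pi_{n_0}$.
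Then for $n_0\le n\le N$ and every nonnegative or $\bar\pi_n$-integrable $\phi$,
\[
\bar\pi_{n,K_n}(\phi)\to\bar\pi_n(\phi)\quad\text{in probability as }K_{n_0},\dots,K_n\to\infty .
\]
\end{Theorem}

\begin{proof}
Suppose that $\bar\pi_{n,K_n}\to\bar\pi_n$, and put $\bar\lambda_n=\bar\pi_nP^nQ^n=\bar\pi_nQ^n$.
Testing against $P^nQ^ng$ shows that the measures \eqref{eq:nu} satisfy $\nu_n\to\bar\lambda_n$.
By Lemma~\ref{lem:sample},
\begin{equation}
\bar\lambda_{n,K_{n+1}}\to\bar\lambda_n .
\label{eq:lambda}
\end{equation}
For $\phi\ge0$, the definition of $h$, Criterion~\ref{crit:cover} and \eqref{eq:change} give
\begin{equation}
\bar\lambda_n(h\phi)=\frac1{Z_n}\iint\hat\pi_n(r)\,Q^n(r,t)\,h(t)\,\phi(t)\,\sigma_r(dt)\,\mu_n(dr)=\frac{Z_{n+1}}{Z_n}\,\bar\pi_{n+1}(\phi).
\label{eq:weight}
\end{equation}
Thus the denominator of \eqref{eq:ratio} tends to $Z_{n+1}/Z_n\in(0,\infty)$, and the ratio tends to $\bar\pi_{n+1}(\phi)$.
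This completes the induction.
For integrable $\phi$, take positive and negative parts.
\end{proof}

DDM start either at $n_0=0$ from the empty tree or at $n_0=1$ from the output of an ergodic MCMC method.
Both starts satisfy the hypothesis, because $\T_0$ and $\T_1$ are single points.
An MCMC start is also allowed at any $n_0$.
If the chain is ergodic and its initial law is absolutely continuous with respect to its stationary law $\bar\pi_{n_0}$, the hypothesis is Birkhoff's ergodic theorem, applied to $\min(g,k)$ when $g$ is not integrable.
Appendix~\ref{app:hyp} treats chains started at a fixed tree, and explains why convergence is understood in probability.

\section{The effect of a new sequence on the likelihood}
\label{sec:lik}

The ESS bounds of DDM rest on their identity (5.1), namely $\hat\pi_{n+1}(t)/\hat\pi_n(\varrho(t))=L_{n+1}(t)/L_n(\varrho(t))$, which amounts to a flat prior.
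In this section and the next we therefore take $\hat\pi_n=L_n$; the normalization of the prior does not affect the sampler.
We keep the hypotheses of Theorem~\ref{thm:cons}, let $n\ge2$, and put
\[
m(y)=\min_{i,j}G_{ij}(y),\qquad u=\int_0^b m(y)^S\,dy>0 .
\]

\begin{Lemma}
\label{lem:lik}
If $t=T(r,e,x,y)$, then $m(y)^SL_n(r)\le L_{n+1}(t)\le L_n(r)$.
\end{Lemma}

\begin{proof}
Since $G(x)G(l_e-x)=G(l_e)$, the first $n$ sequences have probability $L_n(r)$ on $t$.
Given them and the sequence at the attachment point, the probability of the new sequence is a product of $S$ entries of $G(y)$.
It therefore lies in $[m(y)^S,1]$.
\end{proof}

Integrating over $x$ and $y$, and then summing over $e$, we obtain
\begin{equation}
u\,l_e\le\frac{\mathcal G_n(r,e)}{L_n(r)}\le b\,l_e,
\qquad
Q^nh(r)=\frac1{d_n}\sum_e\frac{\mathcal G_n(r,e)}{L_n(r)}\ge u\,\zeta(r).
\label{eq:first}
\end{equation}

The next lemma is Assumption~3.3 of DDM.
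Short trees occupy little volume, so a lower bound on $Z_n$ keeps the posterior from concentrating on them.
By \eqref{eq:first}, this in turn gives a lower bound on $Z_{n+1}$.

\begin{Lemma}[Average branch length]
\label{lem:length}
Let $\varepsilon=\min(Z_2,u/3)$.
Then $\bar\pi_n(\zeta)\ge\varepsilon/3$ for all $n\ge2$.
\end{Lemma}

\begin{proof}
Suppose that $Z_n\ge\varepsilon^{d_n}$, as is the case for $n=2$, and put $\theta=3/\varepsilon$.
The density $\bar\pi_n$ is at most $1/Z_n$, so Jensen's inequality gives
\[
\exp\bigl(-\theta d_n\bar\pi_n(\zeta)\bigr)
\le\frac1{Z_n}\int\exp\Bigl(-\theta\sum_e l_e\Bigr)\,d\mu_n
\le(\varepsilon\theta)^{-d_n}=3^{-d_n}.
\]
Hence $\bar\pi_n(\zeta)\ge(\log3)/\theta\ge\varepsilon/3$.
By \eqref{eq:weight} and \eqref{eq:first}, $Z_{n+1}/Z_n=\bar\pi_n(Q^nh)\ge u\varepsilon/3\ge\varepsilon^2$.
Since $d_{n+1}=d_n+2$, we get $Z_{n+1}\ge\varepsilon^{d_{n+1}}$, and the induction continues.
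\end{proof}

\section{Effective sample sizes}
\label{sec:ess}

The effective sample size of generation $n+1$ is $\mathrm{ESS}_{n+1}=(\sum_i h(t_i))^2/\sum_i h(t_i)^2$.
Its limit can be read off from Section~\ref{sec:cons}, for any prior.

\begin{Theorem}
\label{thm:limit}
Under the hypotheses of Theorem~\ref{thm:cons},
\[
\frac{K_{n+1}}{\mathrm{ESS}_{n+1}}\longrightarrow\frac{\bar\lambda_n(h^2)}{\bar\lambda_n(h)^2}
=\int\frac{\bar\pi_{n+1}(t)^2}{\bar\pi_n(\varrho(t))\,Q^n(\varrho(t),t)}\,\mu_{n+1}(dt)
\]
in probability, whether or not the integral is finite.
\end{Theorem}

\begin{proof}
Apply \eqref{eq:lambda} to $h^2$ and $h$, and \eqref{eq:weight} to $\phi=h$ and $\phi=1$.
\end{proof}

\begin{Theorem}[Effective sample size for both proposal classes]
\label{thm:ess}
Suppose also that the prior is flat and that Assumption~\ref{as:length} or Assumption~\ref{as:lik} holds.
There is an $\alpha>0$, independent of $n$ and $N$, such that at every update with $n\ge2$,
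\[
\mathbb P(\mathrm{ESS}_{n+1}\ge\alpha K_{n+1})\to1 .
\]
\end{Theorem}

\begin{proof}
Since $\sum_e l_e\le d_nb$, in both cases there are constants $\kappa,B>0$ with
\[
q_e\ge\frac{\kappa\,l_e}{d_nb},\qquad I_e:=\int_0^b\int_0^{l_e}\frac{dx\,dy}{p_X^e(x)\,p_Y(y)}\le B\,l_e .
\]
For length-based proposals take $\kappa=1$ and $B=CC_Yb$.
For likelihood-based proposals take $\kappa=c_1u/(c_2b)$, by \eqref{eq:first}, and $B=a_0b$.
Lemma~\ref{lem:lik} gives $h(t)\le1/Q^n(\varrho(t),t)$, so by \eqref{eq:Q},
\begin{equation}
Q^n(h^2)(r)\le\int\frac{\sigma_r(dt)}{Q^n(r,t)}=\frac1{d_n^2}\sum_e\frac{I_e}{q_e}\le\frac{Bb}{\kappa}.
\label{eq:second}
\end{equation}
Thus $\bar\lambda_n(h^2)\le Bb/\kappa$, while $\bar\lambda_n(h)\ge u\varepsilon/3$ by \eqref{eq:first} and Lemma~\ref{lem:length}.
By Theorem~\ref{thm:limit}, any positive $\alpha<\kappa u^2\varepsilon^2/(9Bb)$ will do.
\end{proof}

Theorems~6.2 and~6.3 of DDM allow the ESS to decay linearly or quadratically in $n$ if their branch length assumption fails.
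Theorem~\ref{thm:ess} does not use that assumption, so it contains these statements as well.

\section{Discussion}

Consistency of OPSMC comes down to two facts.
Sampling preserves the convergence of all nonnegative integrals (Lemma~\ref{lem:sample}), and the weights turn the proposal distribution into the next posterior (identity \eqref{eq:weight}).
Trees enter only through \eqref{eq:change}, so the proof applies equally to rooted trees and to other SMC samplers with a weight identity of this form.

The argument uses multinomial selection and kernels that are fixed in advance and applied to each particle separately, as in the sampler that DDM analyze.
For other selection schemes, see \citet{DM}.
It gives no rate of convergence.
In particular, although $\alpha$ does not depend on the number of taxa, the number of particles needed for the ESS bound to take effect may do so.
Our value of $\alpha$, like that of DDM, is exponentially small in the sequence length.

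\appendix

\section{Appendix: the role of the hypotheses}

Nothing here is used in the proofs above.
We explain the conventions that DDM leave implicit.
The prior is flat unless stated otherwise.

\subsection{The full tree spaces}
\label{app:full}

DDM define $\T_n$ to be the full space, and also take every tree in $\T_{n+1}$ to have a parent in $\T_n$.
These two conventions conflict, and consistency needs the second.
On the full space $\T_3=[0,b]^3$, the trees in which $X_1$ and $X_2$ are more than $b$ apart have positive posterior probability.
They are never proposed, so $\bar\pi_{3,K_3}$ gives them no mass.

The ESS bound of Theorem~\ref{thm:ess} remains true on the full spaces, without Criterion~\ref{crit:cover}(ii), for a sampler started at $n_0\le2$.
The criterion is automatic up to generation $2$.
From there, define measures by
\[
\gamma_2=\hat\pi_2,\qquad \gamma_{n+1}(\phi)=\gamma_nP^nQ^n(h\phi).
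\]
By \eqref{eq:change}, $\hat\pi_nQ^n(h\phi)\le\hat\pi_{n+1}(\phi)$ for $\phi\ge0$.
Since $\hat\pi_nP^n=\hat\pi_n$, induction gives $\gamma_n\le\hat\pi_n$ and $\gamma_nP^n\le\hat\pi_n$.
Put $Z_n'=\gamma_n(1)$ and $\beta_n=\gamma_nP^n/Z_n'$.
Then $Z_2'=Z_2$, the probability measure $\beta_n$ has density at most $1/Z_n'$, and $Z_{n+1}'/Z_n'=\beta_n(Q^nh)$.
These are the only properties of $Z_n$ and $\bar\pi_n$ used in Lemma~\ref{lem:length}, so the same induction gives $Z_n'\ge\varepsilon^{d_n}>0$ and $\beta_n(\zeta)\ge\varepsilon/3$.

The proof of Theorem~\ref{thm:cons}, with the definition of $\gamma_{n+1}$ in place of \eqref{eq:weight}, shows that $\bar\pi_{n,K_n}\to\gamma_n/Z_n'$ and $\bar\lambda_{n,K_{n+1}}\to\beta_nQ^n$.
Integrating \eqref{eq:first} and \eqref{eq:second} against $\beta_n$ now gives the ESS bound with the same $\alpha$.

\subsection{Mode of convergence, starting tree and prior}
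\label{app:hyp}

\paragraph{Mode of convergence.}
DDM do not specify a probabilistic mode of convergence.
An almost sure statement would require a coupling of runs with different population sizes, and it is false for independent runs.
Take $Q^1=\bar\pi_2$, so that generation $2$ is an equally weighted i.i.d.\ sample, and take $\phi$ with mean zero and infinite variance.
For i.i.d.\ variables $Y_i$, the series $\sum_K\mathbb P(|Y_1+\dots+Y_K|>K)$ converges only if $\E Y_1^2<\infty$ \citep{Erdos}.
By the second Borel--Cantelli lemma, almost surely $|\bar\pi_{2,K}(\phi)|>1$ for infinitely many $K$.

\paragraph{MCMC from a fixed tree.}
For given $n$ and $\phi$, the proof of Theorem~\ref{thm:cons} evaluates the initial ensemble on only countably many functions.
By Birkhoff's theorem, its conclusion for this $n$ and $\phi$ therefore holds for an ergodic chain started at $\bar\pi_{n_0}$-almost any tree, under any prior.

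When $\T_{n_0}$ is not a point, the exceptional set cannot be removed in general.
Let $n_0=2$, let $P^2$ be the identity, and let the ensemble contain the starting tree $r_0$, of positive length.
Put $\phi=1/y$ on the trees $T(r_0,e,x,y)$ with $y>0$, and $\phi=0$ elsewhere, so that $\bar\pi_3(\phi)=0$.
For $0<x<l_e$, the likelihood $L_3(T(r_0,e,x,y))$ has a positive limit as $y\to0$.
Hence $Q^2(h\phi)(r_0)=\infty$, and for each fixed $K_2$ we have $\bar\pi_{3,K_3}(\phi)\to\infty$ as $K_3\to\infty$.

\paragraph{The prior.}
Theorem~\ref{thm:ess} needs some restriction on the prior.
On the reachable spaces with $N=3$, take a prior that is flat on $\T_2$ and proportional to $y^{-1/2}$ on $\T_3$, and propose $x$ and $y$ uniformly.
By the same positivity of $L_3$, the function $h^2$ is of order $1/y$ near $y=0$.
So $\bar\lambda_2(h^2)=\infty$, and Theorem~\ref{thm:limit} gives $\mathrm{ESS}_3/K_3\to0$.

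\end{document}
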